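# A Short Common Proof of the Complexity Bounds for Three Extragradient-Type Algorithms in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Denysov and Semenov obtained $O(1/\varepsilon)$ gap bounds for Tseng's method, extrapolation from the past and operator extrapolation, with a separate proof for each method. We derive all three bounds, with the same constants, from one short argument. The space is 2-uniformly convex and smooth, and the feasible set is bounded, closed and convex. The operator is monotone on that set and Lipschitz continuous on a set containing it and all points at which the operator is evaluated. The original proofs also use this Lipschitz condition, and we show that it cannot be confined to the feasible set in general. The argument rests on one inequality, which controls both the gap and the length of the correction step. It also admits steps up to $1/(2\mu L)$ in extrapolation from the past, in place of $(\sqrt2-1)/(\mu L)$, where $\mu$ is the convexity constant of the space and $L$ is the Lipschitz constant.

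**Keywords**

variational inequality, monotone operator, Tseng's method, extrapolation from the past, operator extrapolation, gap function, 2-uniformly convex Banach space

## 1. Introduction

A smooth convex-concave problem $\min_p\max_q\Phi(p,q)$ on a closed convex product set $C$ leads to the variational inequality
$$\text{find } x\in C:\quad \langle Ax,y-x\rangle\ge0\quad\forall y\in C$$
with the monotone operator $A=(\nabla_p\Phi,-\nabla_q\Phi)$. Obstacle problems and equilibrium models have the same form [2].

Korpelevich's method [3] solves such problems with two projections and two operator values per iteration. Nemirovski [4] proved that its Bregman version reaches gap $\varepsilon$ in $O(1/\varepsilon)$ iterations. Tseng [5] saves a projection, Popov [6] saves an operator value, and Malitsky and Tam [7] save both. In a Banach space one uses Alber's generalized projection [8], as Shehu did for Tseng's method [9]. Denysov and Semenov [1, Theorems 1–3] proved the $O(1/\varepsilon)$ bound for all three economical methods in 2-uniformly convex, uniformly smooth spaces. These three theorems are our subject.

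Proofs for individual methods, or for groups of them, are available in related settings.

- Hsieh, Iutzeler, Malick and Mertikopoulos [10] reduce the Euclidean single-call methods to a quasi-descent inequality, which must then be verified for each method. Böhm, Sedlmayer, Csetnek and Boţ [11] treat Tseng's method and operator extrapolation together, also in Euclidean space. These are the closest unified analyses.
- Chakraborty and Nedić [12] treat Popov's method with Bregman distances and a constant step corresponding to $1/(2\mu L)$. They use a four-part lemma from [4], which includes the Lipschitz continuity of the prox-mapping, followed by a summation lemma.
- Kotsalis, Lan and Li [13] treat operator extrapolation with Bregman distances. They sum over the iterations, regroup cross terms with neighbouring indices, and estimate a boundary term. Another route to this one-projection method is its regret bound in online learning [14].

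The present proof covers all three methods, with variable steps. It needs no continuity lemma for the projection, no cross terms between iterations, no tuned Young inequalities and no smoothness estimate for the dual norm. Two observations make this possible.

1. The projection step gives an inequality $f\ge g$ on $C$ between two explicit functions. Popov's correction minimizes $f$ and Tseng's correction minimizes $g$. Hence both satisfy the same estimate.
2. When the comparison point in that estimate is the current iterate, the estimate bounds the length of the correction. This replaces the separate stability argument.

The form of the estimate is familiar for each correction separately [4, 5, 15, 16]. Splitting the difference of consecutive iterates by the triangle inequality is also standard [10, 12, 16]. Our contribution is the shortened derivation through the two observations, a combination we have not found in the literature. The rates and the step size $1/(2L)$ are not new.

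Section 2 collects the geometric facts, and Section 3 fixes the problem and the assumptions. Section 4 puts the algorithms into a common form. Section 5 proves the bound and recovers the statements of [1].

## 2. Preliminaries

Let $E$ be a real smooth Banach space with dual $E^*$. We assume that $E$ is 2-uniformly convex: there is $c>0$ such that
$$\|a+b\|\le 2-2c\|a-b\|^2\qquad\text{whenever }\|a\|=\|b\|=1 .$$
The normalized duality mapping $J$ is defined by $\langle Jx,x\rangle=\|x\|^2=\|Jx\|_*^2$. It is a bijection of $E$ onto $E^*$, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$ [17]. Alber's functional is
$$d(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2 .$$
For a nonempty closed convex set $K$, the function $d(\cdot,x)$ has a unique minimizer on $K$, denoted $\Pi_Kx$ [8]. In particular, $\Pi_Ex=x$.

Throughout, $\mu>0$ is any constant such that
$$d(x,y)\ge\frac1\mu\|x-y\|^2\qquad\forall x,y\in E. \tag{1}$$
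The next lemma is classical (see [18]). It serves only to show that $\mu$ exists and to relate it to the second constant $\kappa$ of [1].

**Lemma 1.** (i) Inequality (1) holds with $\mu=1+\frac1{4c}$.

(ii) Inequality (1) holds with $\mu=\kappa$ whenever $\kappa>0$ satisfies
$$\|Jy+\eta\|_*^2\le\|y\|^2+2\langle\eta,y\rangle+\kappa\|\eta\|_*^2\qquad\forall y\in E,\ \eta\in E^*. \tag{2}$$

*Proof.* (i) Write $x=sa$, $y=tb$ with unit vectors $a,b$ and $s,t\ge0$. Since $1+\langle Jb,a\rangle\le\|a+b\|$,
$$d(x,y)=(s-t)^2+2st\,(1-\langle Jb,a\rangle)\ge(s-t)^2+4c\,st\|a-b\|^2 .$$
Also $\|x-y\|\le|s-t|+\sqrt{st}\,\|a-b\|$. The Cauchy–Schwarz inequality gives the claim.

(ii) Insert (2) into $\|x\|^2\ge2\langle Jy+\eta,x\rangle-\|Jy+\eta\|_*^2$. This gives $d(x,y)\ge2\langle\eta,x-y\rangle-\kappa\|\eta\|_*^2$. Take $\eta=J(x-y)/\kappa$. ■

We also need the usual optimality inequality for a Bregman step [8, 19].

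**Lemma 2.** Let $h(u)=\|u\|^2-2\langle\xi,u\rangle+\text{const}$ with $\xi\in E^*$. Let $K$ be nonempty, closed and convex, and let $z=\Pi_KJ^{-1}\xi$. Then
$$h(u)\ge h(z)+d(u,z)\qquad\forall u\in K .$$

*Proof.* The function $h$ differs from $d(\cdot,J^{-1}\xi)$ by a constant, so $z$ minimizes $h$ on $K$. The difference $h(u)-h(z)-d(u,z)=2\langle Jz-\xi,u-z\rangle$ is the derivative of $h$ at $z$ in the direction $u-z$. It is therefore nonnegative. ■

## 3. Variational inequalities

For $C\subseteq E$ and $A:E\to E^*$ we consider the problem
$$\text{find } x\in C:\quad\langle Ax,y-x\rangle\ge0\quad\forall y\in C .$$
The accuracy of a point $x\in C$ is measured by
$$\operatorname{Gap}(x)=\sup_{y\in C}\langle Ay,x-y\rangle .$$
We assume the following:

- **(A1)** $C$ is nonempty, bounded, closed and convex;
- **(A2)** $A$ is monotone on $C$;
- **(A3)** $A$ is Lipschitz continuous with constant $L>0$ on a set containing $C$ and all points at which the algorithm evaluates $A$.

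For Algorithms 2 and 3 below, started in $C$, assumption (A3) is just Lipschitz continuity on $C$. The list of assumptions in [1] mentions only $C$. However, the proofs there apply the Lipschitz inequality at the evaluation points, which can lie outside $C$. Remark 2 shows that this cannot be avoided.

## 4. Algorithms

We recall the algorithms of [1], with steps $\lambda_n>0$. We omit the stopping tests, which only truncate the sequences.

**Algorithm 1. Tseng's method.** From $x_1\in E$, compute
$$y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\qquad x_{n+1}=J^{-1}\big(Jy_n-\lambda_n(Ay_n-Ax_n)\big).$$

**Algorithm 2. Extrapolation from the past.** From $x_1=y_0\in E$, compute
$$y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAy_{n-1}),\qquad x_{n+1}=\Pi_CJ^{-1}(Jx_n-\lambda_nAy_n).$$

**Algorithm 3. Operator extrapolation.** From $w_0=w_1\in E$, compute
$$w_{n+1}=\Pi_CJ^{-1}\big(Jw_n-\lambda_nAw_n-\lambda_{n-1}(Aw_n-Aw_{n-1})\big).$$

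All three are instances of one scheme. Starting from $x_1=y_0$, make the step
$$y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAv_n), \tag{3}$$
and then one of the two corrections
$$x_{n+1}=\Pi_CJ^{-1}(Jx_n-\lambda_nAy_n), \tag{P}$$
$$x_{n+1}=J^{-1}\big(Jy_n-\lambda_n(Ay_n-Av_n)\big). \tag{T}$$

| | correction (P) | correction (T) |
|---|---|---|
| $v_n=x_n$ | Korpelevich's method | Algorithm 1 |
| $v_n=y_{n-1}$ | Algorithm 2 | Algorithm 3 |

For Algorithm 3, put
$$y_n=w_{n+1},\qquad x_n=J^{-1}\big(Jw_n-\lambda_{n-1}(Aw_n-Aw_{n-1})\big).$$
Then $x_1=y_0=w_1$, and (3) and (T) hold with $v_n=y_{n-1}$. The operator is not evaluated at the auxiliary points $x_n$, $n\ge2$. This rewriting is known; see [10, 11] and [1, Remark 2].

## 5. Analysis

We first estimate one iteration, with arbitrary functionals in place of the operator values.

**Lemma 3.** Let $x\in E$, $p,q\in E^*$ and $y=\Pi_CJ^{-1}(Jx-p)$. Let $x^+$ be either $\Pi_CJ^{-1}(Jx-q)$ or $J^{-1}(Jy-q+p)$. Then for all $u\in C$
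$$2\langle q,y-u\rangle\le d(u,x)-d(u,x^+)+\mu\|q-p\|_*^2-d(y,x). \tag{4}$$

*Proof.* Put
$$f(u)=d(u,x)-d(y,x)+2\langle q,u-y\rangle,\qquad g(u)=d(u,y)+2\langle q-p,u-y\rangle .$$
Lemma 2, applied to $d(\cdot,x)+2\langle p,\cdot\rangle$ and its minimizer $y$ on $C$, says exactly that $f\ge g$ on $C$.

The first choice of $x^+$ minimizes $f$ on $C$, and the second minimizes $g$ on $E$. So for $u\in C$, Lemma 2 gives, respectively,
$$f(u)\ge f(x^+)+d(u,x^+)\ge g(x^+)+d(u,x^+)$$
or
$$f(u)\ge g(u)\ge g(x^+)+d(u,x^+).$$
By (1),
$$g(x^+)\ge\tfrac1\mu\|x^+-y\|^2-2\|q-p\|_*\|x^+-y\|\ge-\mu\|q-p\|_*^2 .$$
Thus in both cases $f(u)\ge d(u,x^+)-\mu\|q-p\|_*^2$, which is (4). ■

**Theorem 1.** Let $E$ be smooth and 2-uniformly convex, let $\mu$ satisfy (1), and assume (A1)–(A3). Let $(x_n)$, $(y_n)$ be generated from $x_1=y_0$ by (3) and either correction. Suppose that

- (a) $v_n=x_n$ and $0<\lambda_n\le\frac1{\mu L}$ for all $n$, or
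- (b) $v_n=y_{n-1}$ and $0<\lambda_n\le\frac1{2\mu L}$ for all $n$.

Then for every $N\ge1$ the mean $z_N=\sum_{n=1}^N\lambda_ny_n\big/\sum_{n=1}^N\lambda_n$ satisfies
$$\operatorname{Gap}(z_N)\le\frac{\sup_{u\in C}d(u,x_1)}{2\sum_{n=1}^N\lambda_n}. \tag{5}$$

*Proof.* Put $a_n=d(y_n,x_n)$ and $e_n=\mu\lambda_n^2\|Ay_n-Av_n\|_*^2$. Lemma 3 with $p=\lambda_nAv_n$, $q=\lambda_nAy_n$ gives
$$2\lambda_n\langle Ay_n,y_n-u\rangle\le d(u,x_n)-d(u,x_{n+1})+e_n-a_n\qquad\forall u\in C. \tag{6}$$
By monotonicity, the left side is at least $2\lambda_n\langle Au,y_n-u\rangle$. Summing over $n$, we get
$$2\Big(\sum_{n=1}^N\lambda_n\Big)\langle Au,z_N-u\rangle\le d(u,x_1)+\sum_{n=1}^N(e_n-a_n). \tag{7}$$
It remains to show that the last sum is not positive.

In case (a), (A3) and (1) give $e_n\le\frac1\mu\|y_n-x_n\|^2\le a_n$.

In case (b), take $u=y_n$ in (6). This yields $d(y_n,x_{n+1})\le e_n$, which also holds for $n=0$ if we set $e_0=0$. By (A3), the triangle inequality and (1),
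$$2e_n\le\frac{\|y_n-y_{n-1}\|^2}{2\mu}\le\frac{\|y_n-x_n\|^2+\|y_{n-1}-x_n\|^2}{\mu}\le a_n+e_{n-1}.$$
Hence $e_n-a_n\le e_{n-1}-e_n$, and the sum is at most $-e_N\le0$. ■

We now read off the results of [1].

**Corollary 1** (Theorems 1–3 of [1]). For $E$ and $\mu$ as in Theorem 1 and under (A1)–(A3), estimate (5) holds for

1. Algorithm 1 with $\lambda_n\le\frac1{\sqrt{\mu\kappa}\,L}$, where $\kappa$ satisfies (2);
2. Algorithm 2 with $\lambda_n\le\frac1{2\mu L}$, and in particular with $\lambda_n\le\frac{\sqrt2-1}{\mu L}$;
3. Algorithm 3 with $\lambda_n\le\frac1{2\mu L}$, where $x_1=w_1$ and $z_N=\sum_{n=1}^N\lambda_nw_{n+1}\big/\sum_{n=1}^N\lambda_n$.

*Proof.* By Lemma 1(ii), inequality (1) holds with $\min\{\mu,\kappa\}$, and hence with $\sqrt{\mu\kappa}$, in place of $\mu$. So item 1 is case (a). Items 2 and 3 are case (b). ■

**Corollary 2.** In the setting of Theorem 1, let $R=\sup_{u\in C}d(u,x_1)$, which is finite by (A1). Algorithm 1 with $\lambda_n=\frac1{\mu L}$ gives
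$$\operatorname{Gap}(z_N)\le\frac{\mu LR}{2N}.$$
Algorithms 2 and 3 with $\lambda_n=\frac1{2\mu L}$ give
$$\operatorname{Gap}(z_N)\le\frac{\mu LR}{N}.$$
Thus any $N\ge\mu LR/\varepsilon$ guarantees $\operatorname{Gap}(z_N)\le\varepsilon$ for each of the three algorithms.

The following two remarks concern the formulation in [1]. They are not needed for the proof above.

**Remark 1.** The numerator in [1, Theorem 2] contains the extra term $\mu\lambda_1L\,d(x_1,y_0)$. It vanishes, because Algorithm 2 starts from $x_1=y_0$. Our argument also gives that bound when $y_0\ne x_1$, on the step range $\theta_n:=\mu\lambda_nL\le\sqrt2-1$ used there. Set $e_0=d(x_1,y_0)$. Then $\|y_{n-1}-x_n\|^2\le\mu e_{n-1}$ for all $n\ge1$, and by the Cauchy–Schwarz inequality
$$e_n\le\theta_n^2\big(\sqrt{a_n}+\sqrt{e_{n-1}}\big)^2\le\theta_n(1+\theta_n)(a_n+\theta_ne_{n-1})\le\tfrac23(a_n+\theta_ne_{n-1}).$$
Multiply by $\frac32$, sum, and use $\theta_n\le\frac12$ for $n\ge2$. This gives $\sum_{n=1}^N(e_n-a_n)\le\theta_1e_0$, and (7) yields the bound.

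**Remark 2.** Lipschitz continuity on $C$ alone does not imply (5). In both examples below the space is Euclidean, so $\mu=\kappa=1$. The operator is continuous and monotone on the whole space, and it is Lipschitz on $C$ with $L=1$.

- *Infeasible start.* Take $C=[0,1]$, $Ax=9\min\{1,2x+1\}$, $x_1=-1$ and $\lambda_1=\frac13$. Each of the three algorithms gives $z_1=1$. Then $\operatorname{Gap}(z_1)=9$, while the right side of (5) is $6$.
- *Algorithm 1 with a feasible start.* Take $C=[0,1]^2$, $A(s,t)=(4+t+7\min\{s,0\},\,-1-s)$, $x_1=(0,0)$ and $\lambda_n=1$. Then $y_1=(0,1)$, $x_2=(-1,1)$ and $y_2=(1,1)$. Hence $\operatorname{Gap}(z_2)\ge\langle A(0,0),z_2\rangle=1$, while the right side of (5) is $\frac12$.

## 6. Conclusions

Under (A1)–(A3), the three complexity theorems of [1] follow from inequality (4). At an arbitrary feasible point it bounds the gap, and at the current iterate it bounds the correction. The same proof covers Korpelevich's method and gives extrapolation from the past the same step range as operator extrapolation.

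Uniform smoothness of the space and the existence of a solution are not used as hypotheses. The quadratic lower bound (1) is used essentially. The question raised in [1] about the spaces $L_p$ and $W_p^m$ with $p>2$ is therefore not addressed here.

## References

[1] S. Denysov, V. Semenov, Theoretical bound of the complexity of some extragradient-type algorithms for variational inequalities in Banach spaces, in: Information Technology and Implementation (IT&I-2021), CEUR Workshop Proceedings, vol. 3179, 2022.

[2] D. Kinderlehrer, G. Stampacchia, An Introduction to Variational Inequalities and Their Applications, SIAM, Philadelphia, 2000.

[3] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Matecon 12 (1976) 747–756.

[4] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004) 229–251.

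[5] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000) 431–446.

[6] L. D. Popov, A modification of the Arrow–Hurwicz method for search of saddle points, Math. Notes 28 (1980) 845–848.

[7] Y. Malitsky, M. K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, SIAM J. Optim. 30 (2020) 1451–1472.

[8] Y. I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, pp. 15–50.

[9] Y. Shehu, Single projection algorithm for variational inequalities in Banach spaces with application to contact problem, Acta Math. Sci. 40 (2020) 1045–1063.

[10] Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos, On the convergence of single-call stochastic extra-gradient methods, arXiv:1908.08465 (2019).

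[11] A. Böhm, M. Sedlmayer, E. R. Csetnek, R. I. Boţ, Two steps at a time — taking GAN training in stride with Tseng's method, arXiv:2006.09033 (2020).

[12] A. Chakraborty, A. Nedić, Popov mirror-prox for solving variational inequalities, arXiv:2404.00635 (2024).

[13] G. Kotsalis, G. Lan, T. Li, Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation, arXiv:2011.02987 (2020).

[14] P. Joulani, A. György, C. Szepesvári, A modular analysis of adaptive (non-)convex optimization: optimism, composite objectives, and variational bounds, arXiv:1709.02726 (2017).

[15] A. Rakhlin, K. Sridharan, Online learning with predictable sequences, arXiv:1208.3728 (2012).

[16] G. Gidel, H. Berard, G. Vignoud, P. Vincent, S. Lacoste-Julien, A variational inequality perspective on generative adversarial networks, arXiv:1802.10551 (2018).

[17] I. Cioranescu, Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems, Kluwer, Dordrecht, 1990.

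[18] H. K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991) 1127–1138.

[19] G. Chen, M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, SIAM J. Optim. 3 (1993) 538–543.
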